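# Stack Catformers: The Memory Cost of Low-Sensitivity Concatenation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Catformer concatenates the outputs of all $N$ layers. At initialization this gives sensitivity about $\ln N$ and a relative gradient variance of at least $1/(N+1)$ at every layer, but the state grows to $N+1$ blocks. We determine how many blocks are needed. We allow any fixed rule for evicting old blocks, while each module, linear or ReLU feed-forward, still reads the whole state through Kaiming-initialized weights. Normalization is omitted or, for linear modules, treated in the wide limit. In this class, the least memory that retains both guarantees is

$$\exp\Big((1+o(1))\sqrt{(2/e)\ln N}\Big)\ \text{blocks}.$$

The construction keeps its state as a stack. The matching lower bound comes from a sharp inequality that holds for every eviction rule. If gradient variances may be as small as $N^{-\gamma}$ with $\gamma>1$, the least memory becomes $(\ln N)^{\gamma/(\gamma-1)+o(1)}$. If instead they must stay proportional to the weight variances up to a constant factor, logarithmic sensitivity requires memory of order $N/\ln N$.

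## 1. Introduction

Davis et al. (2021), building on Liu et al. (2020), measure the instability of an architecture by its *sensitivity*, the relative change of its output under a small random perturbation of its initial weights. A plain network of depth $N$ has sensitivity $N$. Their Catformer, which appends each module output to the state, has sensitivity about $\ln N$, and the gradient variance of its $j$-th layer decays only as $1/j$.

The price is a state that grows linearly with depth and a parameter count that grows quadratically. To fit a parameter budget, the modules must be made narrower. One could instead discard some blocks, but the obvious rules fail. Keeping a fixed number of recent blocks makes the sensitivity linear again. Keeping the input and the latest block makes the gradients vanish exponentially. We ask how much can be discarded by the best possible rule.

Our first contribution is a **lower bound for all fixed eviction rules**. It bounds the fractional moments of the layerwise gradient variances by a product with one factor for each block of memory. It implies that no rule retains the Catformer's sensitivity and smallest gradient variance with memory $\exp(c\sqrt{\ln N})$ when $c<\sqrt{2/e}$ and $N$ is large.

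Our second contribution is the **stack Catformer**, which retains both for every $c>\sqrt{2/e}$. Its output has sensitivity $O(\sqrt{\ln N})$, and all its hidden states have sensitivity $O(\ln N)$. At fixed module width it has $N^{1+o(1)}$ parameters. The same tools give the optimal order of the sensitivity at constant memory, and its optimal exponent at polylogarithmic memory.

As in Davis et al., the analysis concerns second moments at initialization. Our formulas are exact at every module width for unnormalized linear and ReLU feed-forward modules, and hold in the wide limit for normalized linear modules. We do not analyze attention or training.

## 2. Background and Preliminaries

We define the class of networks (Section 2.1) and the quantities by which we compare them (Section 2.2).

### 2.1. Architectures

**Definition 1** (Eviction policy). A *policy* of depth $N\ge1$ is a fixed sequence of sets with

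$$B_0=\{0\},\qquad i\in B_i\subseteq B_{i-1}\cup\{i\}\quad(1\le i\le N).$$

Its *memory* is $\max_i|B_i|$.

The condition $i\in B_i$ only excludes layers whose output is never used. Given an input $y_0\in\mathbb R^m$ with $\|y_0\|^2=m$, the network computes

$$y_i=F_i(x_{i-1})\in\mathbb R^m\qquad\text{(Module)}\tag{1}$$

$$x_i=\mathsf{concat}[\,y_j:j\in B_i\,]\qquad\text{(Combination)}\tag{2}$$

and outputs $x_N$. All weights are independent centered Gaussians, scaled as in He et al. (2015). Write $k=|B_{i-1}|$. A network uses one of two module types throughout:

- **Linear:** $F_i(x)=W_ix$, with entry variance $1/(km)$.
- **Feed-forward:** $F_i(x)=W_i'\,\mathsf{ReLU}(W_ix)$, with a common hidden width $m'$. The entry variances are $2/(km)$ for $W_i$ and $1/m'$ for $W_i'$.

**Special Cases** The Catformer has $B_i=\{0,\dots,i\}$, and the plain network has $B_i=\{i\}$. Blocks are never added together or individually rescaled, so residual networks lie outside the class.

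**Other Sparse Concatenations** Dense concatenation goes back to DenseNet (Huang et al., 2017). Log-DenseNet (Hu et al., 2017), SparseNet (Zhu et al., 2018) and HarDNet (Chao et al., 2019) thin it with particular dyadic patterns, and HarDNet also releases blocks that are no longer read. Bhardwaj et al. (2021) relate the density of connections to layerwise Jacobians. Littwin et al. (2020) bound finite-width kernel fluctuations of the full DenseNet. We know of no earlier bound relating memory to sensitivity over all eviction rules.

### 2.2. Metrics for stability

Let $W$ be a collection of weight matrices, and let $\tilde W$ be an independent copy. Davis et al. define the sensitivity of $f$ with respect to $W$ as

$$\mathbb S_W[f]=\frac1{\mathbb E\|f\|^2}\lim_{\delta\to0}\frac{\mathbb E\|f(W+\delta\tilde W)-f(W)\|^2}{\delta^2}.\tag{3}$$

We omit the subscript when all weights are perturbed. The *gradient variance* of a matrix $W$ is the mean of $\mathbb E\|\partial f/\partial W_{ab}\|^2$ over its entries.

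Both metrics are needed, since a network can lower its sensitivity by nearly ignoring most of its layers.

## 3. Sensitivity under Eviction

Section 3.1 expresses both metrics through a random walk. Section 3.2 gives examples, and Section 3.3 states the lower bounds. Proofs are in Appendices A and B.

### 3.1. The backward walk

**Definition 2.** The *walk from $B_n$* starts at a uniform element of $B_n$. From $i\ge1$ it moves to a uniform element of $B_{i-1}$, and it stops at $0$. Let $p_j$ be the probability that the walk from $B_N$ visits $j$, and put

$$S=\sum_{j=1}^Np_j .$$

**Proposition 1.** *For either module type and every width, $\mathbb S_{W_j}[x_n]$ is the probability that the walk from $B_n$ visits $j$. Consequently:*

- *$\mathbb S[x_N]$ equals $S$ for linear modules and $2S$ for feed-forward modules.*
- *The gradient variance of $W_j$ is $p_j$ times a factor independent of $j$.*

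*For linear modules, the sensitivity formulas also hold as $m\to\infty$ if $\mathsf{norm}(x)=x/\max(\mathrm{rms}(x),\frac12)$ is applied before each module and at the output.*

This is a path expansion in the spirit of Veit et al. (2016), and it agrees with the composition rules of Davis et al. From now on we call $S$ the *sensitivity* of the policy and $\min_{j\ge1}p_j$ its *gradient floor*.

### 3.2. Examples

In the Catformer, the first element of $\{0,\dots,j\}$ that the walk visits is uniform, so $p_j=1/(j+1)$. The sensitivity is $H_{N+1}-1$, where $H_n$ is the $n$-th harmonic number. The floor is $1/(N+1)$.

The plain network has floor $1$ and sensitivity $N$. The policy $B_i=\{0,i\}$ has $p_j=2^{-(N-j+1)}$, so its sensitivity is below $1$ and its floor is $2^{-N}$.

### 3.3. Lower bounds for every policy

A good policy divides a small total $S$ almost evenly among many layers. This makes $\sum_jp_j^\theta$ large for $\theta<1$. The next theorem shows that memory limits this sum.

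**Theorem 1** (Product inequality). *For every policy of memory at most $w$ and every $\theta\in(0,1)$,*

$$1+\sum_{j=1}^Np_j^\theta\;\le\;(1+2S)\prod_{k=2}^w\frac1{1-k^{-\theta}}.\tag{4}$$

*If the input is never evicted, the factor $1+2S$ can be omitted. The product is then the exact supremum of the left side over such policies of all depths.*

The proof introduces the factors one at a time. Changing the exponent from one factor to the next gives the refinement needed for the constant $2/e$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $w\ge8$ be an integer, and suppose that a policy of memory at most $w$ has $n\ge1$ layers with $p_j\ge g>0$. Then*

$$\ln\frac1g\;\le\;\frac e2(\ln w)^2+(\ln w)\,\ln\frac{1+S}{ng}+C.\tag{5}$$

### 3.4. Discussion

The product in (4) is the Dirichlet series of unordered factorizations (Oppenheim, 1926), restricted to factors at most $w$. Bounding a count by such a product is Rankin's (1938) method for smooth numbers. The exponent $1-1/A$ in Theorem 5 below also appears in the count of $(\ln x)^A$-smooth integers up to $x$ (de Bruijn, 1966). The new step is that the product controls arbitrary policies, whose visit probabilities need not have any multiplicative structure.

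## 4. The Stack Catformer

### 4.1. Motivation: One Layer per Factorization

Expanding the product in (4) gives a term $(r_1\cdots r_n)^{-\theta}$ for each sequence $2\le r_1\le\dots\le r_n\le w$. This suggests a network with one layer per sequence and visit probabilities $1/(r_1\cdots r_n)$. A stack realizes these values exactly.

Recursive stack schedules are familiar from dynamic data structures (Bentley & Saxe, 1980) and checkpointing (Griewank, 1992). There one counts merges or recomputations. Here the cost of a step depends on the height of the stack.

### 4.2. The Stack Catformer

Consider finite nondecreasing sequences $v$ of integers at least $2$. Let $\pi(v)$ be the product of the entries and $r(v)$ the last entry, with $\pi(\varnothing)=1$ and $r(\varnothing)=2$. A finite family $\mathcal T\ni\varnothing$ of such sequences is *admissible* if it is closed under two operations:

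1. deleting the last entry;
2. lowering the last entry by one, whenever the result is still such a sequence.

The family is a tree under extension. The last entries of the children of $v$ are consecutive integers starting at $r(v)$.

Start with a stack holding only $y_0$, and call $\mathsf{Build}(\varnothing)$.

> $\mathsf{Build}(v)$: Call $\mathsf{Build}$ on the children of $v$ in increasing order. Then, if $v\ne\varnothing$, apply a new module to the whole stack, pop the blocks of the children of $v$, and push the new block.

Define the weight of the subtree of $u$ by

$$M(u)=\sum_{v\in\mathcal T:\ v\text{ extends or equals }u}\frac{\pi(u)}{\pi(v)}.$$

**Proposition 2.** *Let $\mathcal T$ be admissible, with largest entry $w$. The resulting policy has depth $|\mathcal T|-1$ and memory $w$, and layer $v$ has*

$$p_v=1/\pi(v).$$

*Hence $S=M(\varnothing)-1$. With linear modules, every hidden state has sensitivity at most $(\ln w)\max_uM(u)$.*

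**Example** Take all sequences with entries at most $6$ and product at most $24$. This gives $26$ layers with memory $6$, floor $1/24$ and sensitivity about $3.21$. The Catformer of the same depth has memory $27$, floor $1/27$ and sensitivity about $2.89$.

For large $N$ we must choose the family more carefully, because all sequences with entries at most $w$ have total weight $w$. We use entries that grow geometrically. The nondecreasing $\ell$-tuples from a window $(a,e^\lambda a]$ have total weight close to $\lambda^\ell/\ell!$ when $a$ is large. The weight therefore stays level if we place almost $e$ entries in each unit of logarithmic height. The logarithm of the product then reaches about $e\int_0^{\ln w}z\,dz=\frac e2(\ln w)^2$. The same balance underlies the height $e\ln n$ of a random recursive tree (Pittel, 1994).

**Theorem 3.** *Fix $c>\sqrt{2/e}$. For all large $N$ there is a stack Catformer of depth $N$ with*

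- *memory at most $\exp(c\sqrt{\ln N})$;*
- *gradient floor at least $1/N$;*
- *sensitivity $O_c(\sqrt{\ln N})$ at the output and $O_c(\ln N)$ at every hidden state.*

Both results are proved in Appendix C.

**Network size** With linear modules, this network has $N^{1+o(1)}m^2$ parameters, against $N(N+1)m^2/2$ for the Catformer. A budget of $Nd^2$ parameters thus permits module width $d\,N^{-o(1)}$ in place of $\Theta(d/\sqrt N)$.

## 5. Optimal Trade-offs

We now combine the two sides. Table 1 summarizes the results, and Appendix D contains the proofs.

**Table 1.** Least sensitivity $S$ over all policies with the given memory and gradient floor. Here $\eta=\gamma\max(0,1-1/A)$. The last row is the Catformer itself.

| Memory | Floor | Sensitivity |
|---|---|---|
| constant $w$ | $N^{-\gamma}$ | $\Theta(N/(\ln N)^{w-1})$ |
| $(\ln N)^A$, with $\eta\le1$ | $N^{-\gamma}$ | $N^{1-\eta+o(1)}$ |
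| $(\ln N)^A$, with $\eta>1$ | $N^{-\gamma}$ | $O(\ln\ln N)$ |
| $\exp(c\sqrt{\ln N})$, $c<\sqrt{2/e}$ | $1/(N+1)$ | $\exp(\Omega(\sqrt{\ln N}))$ |
| $\exp(c\sqrt{\ln N})$, $c>\sqrt{2/e}$ | $1/(N+1)$ | $O(\sqrt{\ln N})$ |
| Catformer: $N+1$ | $1/(N+1)$ | $H_{N+1}-1$ |

### 5.1. Matching the Catformer

**Theorem 4** (Memory threshold). *Let $w^*(N)$ be the least memory of a depth-$N$ policy with $S\le H_{N+1}-1$ and floor at least $1/(N+1)$. Then*

$$\ln w^*(N)=(1+o(1))\sqrt{(2/e)\ln N}.$$

*Moreover, for fixed $0<c<\sqrt{2/e}$, every policy with this floor and memory at most $\exp(c\sqrt{\ln N})$ has $S\ge\exp(\Omega_c(\sqrt{\ln N}))$.*

The threshold is unchanged if we require the whole profile $p_j\ge1/(j+1)$ and allow sensitivity $(\ln N)^2$.

### 5.2. Polynomially small gradients

**Theorem 5.** *Fix $\gamma>0$. Let $S^*$ be the least sensitivity of a depth-$N$ policy with memory at most $w$ and floor at least $N^{-\gamma}$.*

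*(a) For fixed $w$, $S^*=\Theta(N/(\ln N)^{w-1})$.*

*(b) Let $w=\lfloor(\ln N)^A\rfloor$ with $A>0$ fixed, and put $\eta=\gamma\max(0,1-1/A)$. If $\eta\le1$, then $S^*=N^{1-\eta+o(1)}$. If $\eta>1$, then $S^*=O(\ln\ln N)$.*

With logarithmic memory and any fixed polynomial floor, the sensitivity is therefore $N^{1-o(1)}$. For $\gamma>1$, the least memory that achieves the Catformer's sensitivity is $(\ln N)^{\gamma/(\gamma-1)+o(1)}$.

### 5.3. Gradient variance and weight variance

Davis et al. also observe that the Catformer's gradient variances are proportional to its weight variances, and conjecture that this helps optimization. Call a policy *$\Lambda$-balanced* if the numbers $p_j|B_{j-1}|$ agree up to a factor $\Lambda$. The networks of Theorem 3 are not balanced with a constant $\Lambda$, and this is unavoidable.

**Proposition 3.** *A $\Lambda$-balanced policy of memory $w$ has $S\ge N/(2\Lambda w)$. Conversely, for $w\le N$, keeping the latest $w$ blocks is $10$-balanced and has $S\le5(\ln w+N/w)$.*

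For fixed $\Lambda\ge10$, the optimal memory at sensitivity $O(\ln N)$ is thus of order $N/\ln N$.

## 6. Conclusion

Within pure concatenation with Kaiming initialization, the Catformer's sensitivity and gradient floor can be kept with memory $\exp((1+o(1))\sqrt{(2/e)\ln N})$, and no fixed eviction rule does better. Keeping its proportionality between gradient and weight variance, at logarithmic sensitivity, allows only a logarithmic saving. The policies of Theorem 3 depend on the final depth, and we have not tested how they train. A comparison with the full Catformer could help determine whether that proportionality matters in practice.

## A. Proof of Proposition 1

Perturb $W_j$ alone, and write a dot for the derivative at $\delta=0$. The network is locally Lipschitz in its weights. Its difference quotients for $|\delta|\le1$ are bounded by a polynomial in the norms of the weights and the perturbation. By dominated convergence, (3) equals $\mathbb E\|\dot x_n\|^2/\mathbb E\|x_n\|^2$.

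Let $k=|B_{i-1}|$. Conditionally on the earlier weights and their perturbations,

$$\mathbb E\|y_i\|^2=\frac{\|x_{i-1}\|^2}k,\qquad
\mathbb E\|\dot y_i\|^2=\frac{\|\dot x_{i-1}\|^2+\mathbf 1_{i=j}\|x_{i-1}\|^2}k.$$

For linear modules this is immediate. For feed-forward modules, negate one row of $W_i$ together with its perturbation. This flips the ReLU gate and preserves the squares of the preactivation and its derivative. The gate therefore contributes a factor $1/2$, which cancels the $2$ in the variance.

The event $x_{i-1}=0$ causes no difficulty. Almost surely, a block vanishes only when its module's input vanishes or all its gates are strictly closed. By induction, it then vanishes for all nearby weights.

It follows that $\mathbb E\|y_i\|^2=m$, and that $a_i=\mathbb E\|\dot y_i\|^2/m$ satisfies

$$a_0=0,\qquad a_i=\mathbf 1_{i=j}+\frac1{|B_{i-1}|}\sum_{l\in B_{i-1}}a_l.$$

This is the recursion for the probability that a walk at $i$ visits $j$. Averaging over $B_n$ proves the first claim. The same calculation applies to $W_j'$. Sensitivities of different matrices add, because their perturbations are independent and centered.

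Next, $\mathbb E\|\dot x_N\|^2$ is the gradient variance of $W_j$ multiplied by the sum of the variances of its entries. That sum is $m$ for linear modules and $2m'$ for feed-forward modules, independently of $j$.

Finally, consider normalized linear modules. Given the earlier layers, the coordinates of $(y_i,\dot y_i)$ are i.i.d. centered Gaussian pairs. Induction and the law of large numbers give, in probability,

$$\|y_i\|^2/m\to1,\qquad\langle y_i,\dot y_i\rangle/m\to0,\qquad\|\dot y_i\|^2/m\to a_i.$$

Indeed, these limits for the earlier blocks imply that $\mathsf{norm}$ changes $x_{i-1}$ and $\dot x_{i-1}$ by $o(\sqrt m)$ in probability. The map $\mathsf{norm}$ is $2$-Lipschitz, and all moments of the weight operator norms are bounded in $m$. Uniform integrability then gives convergence of the expectations. ∎

## B. Proofs of the Lower Bounds

Fix a policy of memory at most $w$.

### B.1. Moving mass backward

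Let $q^n(j)$ be the probability that $j$ is the first index at most $n$ visited by the walk from $B_N$. Evicted blocks never return, so $q^n$ is a probability distribution on $B_n$. We have $q^n(n)=p_n$ and

$$q^{n-1}(j)=q^n(j)+\frac{p_n}{|B_{n-1}|}\qquad(j\in B_{n-1}).\tag{6}$$

Each step thus removes one mass and spreads it uniformly, much like the push operation of Andersen et al. (2006).

List the masses of $q^n$ as $q_1\ge q_2\ge\cdots$, padded with zeros. For $b\ge1$ define

$$U_b^n=bq_b+\sum_{i>b}q_i\in[0,1].$$

For $n\ge1$ also define

$$D_b^n=\max(p_n-q_b,0),\qquad
z_b^n=\Big(\frac{U_b^n}b+D_b^n\Big)^\theta-\Big(\frac{U_b^n}b\Big)^\theta,$$

and put

$$Z_b(\theta)=1+\sum_{n=1}^Nz_b^n.$$

These sums interpolate between the two sides of (4). Since $q_{w+1}=0$,

$$Z_{w+1}(\theta)=1+\sum_{n=1}^Np_n^\theta.\tag{7}$$

At the other end,

$$Z_2(\theta)\le1+2S.\tag{8}$$

To see (8), note that $D_2^n>0$ only if $p_n=q_1$, in which case $U_2^n+D_2^n=1$. With $u=U_2^n/2$ and $D=D_2^n$, we then have $u+D\ge\frac12$. Therefore

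$$z_2^n=(u+D)^\theta-u^\theta\le D(u+D)^{\theta-1}\le2p_n.$$

### B.2. Adding one block of memory

**Lemma 1.** *For $U,D\ge0$, $b\ge2$ and $\theta\in(0,1)$,*

$$(U+bD)^\theta-(U+D)^\theta\;\ge\;\frac{b^\theta-1}{(b+1)^\theta}\Big[(U+(b+1)D)^\theta-U^\theta\Big].$$

*Proof.* The case $D=0$ is trivial, so by homogeneity take $D=1$. The intervals $[U+1,U+b]$ and $[U,U+b+1]$ have the same midpoint. Hence

$$\frac{(U+b)^\theta-(U+1)^\theta}{(U+b+1)^\theta-U^\theta}=\frac{G(\sigma t)}{G(t)},$$

where

$$G(t)=(1+t)^\theta-(1-t)^\theta,\qquad\sigma=\frac{b-1}{b+1},\qquad t=\frac{b+1}{2U+b+1}\in(0,1].$$

The series $G(t)=2\sum_{i\text{ odd}}\binom\theta it^i$ has nonnegative coefficients. By Hölder's inequality, $s\mapsto\ln G(e^s)$ is convex. Since $\sigma<1$, the ratio $G(\sigma t)/G(t)$ is nonincreasing in $t$. Its minimum is at $t=1$, that is, at $U=0$, where it equals $(b^\theta-1)/(b+1)^\theta$. ∎

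**Lemma 2.** *For $b\ge2$ and $\theta\in(0,1)$,*

$$Z_{b+1}(\theta)\le\frac{Z_b(\theta)}{1-b^{-\theta}}.$$

*Proof.* We claim that, for each $1\le n\le N$,

$$(U_b^n)^\theta-(U_b^{n-1})^\theta\;\ge\;(b^\theta-1)z_{b+1}^n-b^\theta z_b^n.\tag{9}$$

Drop the superscript $n$, and write $U_b'=U_b^{n-1}$ and $h=|B_{n-1}|$. Choose $k\le|B_n|$ with $q_k=p_n$.

By (6), the next sorted list is obtained by deleting $q_k$ and then adding $p_n/h$ to the first $h$ entries. If $b\le h$, the addition raises $U_b$ by exactly $p_n$. If $b>h$, then $U_b'=0$.

*Case $b<k$.* Here $b\le|B_n|-1\le h$. The deletion lowers $U_b$ by $p_n$, so $U_b'=U_b$. Also $D_b=D_{b+1}=0$. Both sides of (9) vanish.

*Case $b\ge k$.* The deletion changes $U_b$ into $U_{b+1}-q_{b+1}$. Therefore

$$U_b'\le U_{b+1}-q_{b+1}+p_n=U_{b+1}+D_{b+1}.$$

From $U_b=U_{b+1}+b(q_b-q_{b+1})$ we also obtain

$$U_b+bD_b=U_{b+1}+bD_{b+1}.$$

Since $U_b^\theta+b^\theta z_b=(U_b+bD_b)^\theta$, Lemma 1 gives

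$$U_b^\theta+b^\theta z_b-(U_b')^\theta\ge(U_{b+1}+bD_{b+1})^\theta-(U_{b+1}+D_{b+1})^\theta\ge(b^\theta-1)z_{b+1}.$$

This proves (9). On summing over $n$, the left side telescopes to at most $1$. Thus

$$(b^\theta-1)(Z_{b+1}-1)-b^\theta(Z_b-1)\le1,$$

which rearranges to the lemma. ∎

### B.3. Proof of Theorem 1

Apply Lemma 2 for $b=2,\dots,w$, and use (7) and (8).

If the input is never evicted, it receives every increment in (6). Since $q^N$ is uniform, the input always has the largest mass. Then $p_n\le q_2$ for every $n\ge1$, so $Z_2=1$.

For sharpness, apply Proposition 2 to all sequences with entries at most $w$ and length at most $L$. These policies keep the input. As $L\to\infty$, the sum $\sum_v\pi(v)^{-\theta}$ increases to the product in (4). ∎

### B.4. Proof of Theorem 2

Let $\nu_b$ be the sum of Lebesgue measure on $[0,1]$ and the Lebesgue measures on the intervals

$$[\,U_b^n/b,\ U_b^n/b+D_b^n\,],\qquad1\le n\le N.$$

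This measure does not depend on $\theta$. Its total mass is at most $1+S$, and $Z_b(\theta)=\theta\int x^{\theta-1}\,d\nu_b$. For $\varepsilon\in(0,1)$, put

$$Y_b(\varepsilon)=\frac1\varepsilon\ln\int x^{-\varepsilon}\frac{d\nu_b}{1+S}
=\frac1\varepsilon\ln\frac{Z_b(1-\varepsilon)}{(1-\varepsilon)(1+S)}.$$

Since $\nu_b/(1+S)$ has mass at most one, Hölder's inequality shows that $Y_b$ is nondecreasing in $\varepsilon$.

Set $\varepsilon_b=\min(\frac12,1/\ln b)$, which is nonincreasing in $b$. Lemma 2 gives

$$Y_{b+1}(\varepsilon_{b+1})\le Y_{b+1}(\varepsilon_b)\le Y_b(\varepsilon_b)-\frac{\ln(1-b^{\varepsilon_b-1})}{\varepsilon_b}.$$

For $b\ge8$, the increment is

$$-(\ln b)\ln\Big(1-\frac eb\Big)=\frac{e\ln b}b+O\Big(\frac{\ln b}{b^2}\Big).$$

The increments for $b<8$ are absolute constants, and (8) gives $Y_2(\frac12)\le2\ln4$. Summing, we obtain

$$Y_{w+1}(1/\ln w)\le\frac e2(\ln w)^2+C.$$

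If $n$ layers have $p_j\ge g$, then (7) gives $Z_{w+1}(1-\varepsilon)\ge ng^{1-\varepsilon}$. Hence

$$Y_{w+1}(1/\ln w)\ge\ln\frac1g-(\ln w)\ln\frac{1+S}{ng}.$$

The two estimates together give (5). ∎

## C. Proofs for the Stack Catformer

### C.1. Proof of Proposition 2

By induction, $\mathsf{Build}(v)$ is called on a stack of $r(v)-1$ blocks and leaves those blocks in place. For $v\ne\varnothing$, it ends with the block of $v$ at height $r(v)$. This gives the depth and memory. We identify each nonempty sequence with its layer index and use two facts.

*(i) If $u$ is at height $r$ in the stack $B_n$, the walk from $B_n$ visits $u$ with probability $1/r$.*

The bottom $r$ blocks form $B_u$, and they belong to every $B_i$ with $u\le i\le n$. The first visited index at most $u$ is drawn from one of these sets and lies in $B_u$. By symmetry, it is uniform on $B_u$.

*(ii) A walk from $B_n$, with $n\ge v$, can visit a proper descendant of $v$ only after visiting $v$.*

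Those descendants have all been popped by the time $v$ is pushed. They are therefore read only by layers in the subtree of $v$.

A child $u$ of $v$ sits at height $r(u)$ in the stack read by $v$, or in the output stack if $v=\varnothing$. The two facts and the Markov property give $p_v=1/\pi(v)$.

Now let a hidden stack be $(0,u_2,\dots,u_h)$. The layers computed so far are the disjoint union of the subtrees of $u_2,\dots,u_h$. The same facts show that the walk from this stack visits on average

$$\sum_{r=2}^h\frac{M(u_r)}r\le(\ln w)\max_uM(u)$$

layers. Proposition 1 completes the proof. ∎

### C.2. Trimming and chaining

Both closure operations strictly lower $\pi$. Deleting a sequence of largest product therefore preserves admissibility, and it does not increase any $M(u)$. In this way we can *trim* a family to any smaller positive size.

We can also *close* a stack network with one more layer, which reads the whole stack and evicts everything but its own output. Closed networks can be composed. The walk visits every closing layer, so each component keeps its visit probabilities and contributes $M(\varnothing)$ to $S$.

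Composing copies of $\mathcal T$ and trimming the last one gives, for every $N$, a policy of depth $N$ with no larger memory and with

$$S\le M(\varnothing)\Big\lceil\frac N{|\mathcal T|}\Big\rceil,\qquad
\min_jp_j\ge\frac1{\max_{v\in\mathcal T}\pi(v)}.\tag{10}$$

### C.3. Proof of Theorem 3

By Stirling's formula, we can fix $\ell\ge2$ such that $\lambda=(\ell!)^{1/\ell}$ satisfies $2\lambda/\ell<c^2$. Implied constants below depend only on $\ell$. Put

$$C_0=\frac\ell{1-e^{-\lambda}}+2,\qquad K^2=2\ell\lambda e^{2+C_0}.$$

**The family.** Take an integer $T\ge1$ and a real $s\ge0$, to be chosen. Divide $L=\ell T+2$ positions into $T$ phases of $\ell$ positions, followed by a final phase of two. Assign to position $i$ the interval

$$I_i=\begin{cases}(s+(t-1)\lambda,\ s+t\lambda]&\text{in phase }t\le T,\\
(s+T\lambda,\ s+T\lambda+K\sqrt T]&\text{in the final phase.}\end{cases}$$

Its integer window is $J_i=\{\lceil e^z\rceil:z\in I_i\}$, whose elements are all at least $2$.

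Let $\mathcal T$ consist of $\varnothing$ and all nondecreasing sequences $(r_1,\dots,r_n)$ of integers at least $2$ such that

$$n\le L,\qquad r_i\in J_i\ \text{ for }i<n,\qquad r_n\le\max J_n.$$

This family is admissible.

**Memory.** The midpoints of the intervals sum to

$$\mu(T,s)=(\ell T+2)s+\tfrac12\ell\lambda T^2+2\lambda T+K\sqrt T.$$

Choose the largest $T$ with $\mu(T,0)\le\ln N-1-C_0$. Then choose $s$ so that

$$\mu:=\mu(T,s)=\ln N-1-C_0.$$

Since $\mu(T+1,0)-\mu(T,0)=O(T)$, we have $s=O(1)$ and $\ln N=\frac12\ell\lambda T^2+O(T)$. The largest entry $w$ therefore satisfies, for large $N$,

$$\ln w=\lambda T+O(\sqrt T)=\big(\sqrt{2\lambda/\ell}+o(1)\big)\sqrt{\ln N}\le c\sqrt{\ln N}.$$

**Number of layers.** Let $E$ be the part of the box $\prod_iI_i$ on which $|\sum_iz_i-\mu|\le1$. The box has volume $(\ell!)^TK^2T$.

For a uniform point of the box, $\sum_iz_i$ has a log-concave density symmetric about $\mu$. Its support has length $\ell\lambda T+2K\sqrt T$, which is at most $2\ell\lambda T$ for large $T$. The central interval of length $2$ thus has probability at least $1/(\ell\lambda T)$. Hence

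$$\operatorname{vol}(E)\ge\frac{(\ell!)^TK^2}{\ell\lambda}.$$

The image of $E$ under coordinatewise exponentiation has volume at least $e^{\mu-1}\operatorname{vol}(E)$. Rounding its points up produces at least that many integer tuples. Since $\ln\lceil e^z\rceil\le z+e^{-z}$ and $\sum_ie^{-z_i}\le C_0$, each tuple has product at most $e^{\mu+1+C_0}=N$.

Sorting within each phase turns such a tuple into a member of $\mathcal T$. At most $2(\ell!)^T$ tuples give the same member. The number of nonempty members with product at most $N$ is therefore at least

$$\frac{e^{\mu-1}K^2}{2\ell\lambda}=N.$$

Trimming to $N$ nonempty sequences gives depth $N$ and floor at least $1/N$.

**Subtree weights.** It suffices to bound $M(u)$ before trimming. Give each tuple the reciprocal of its product as its weight.

For phase $t\le T$, let $\alpha_t=e^{s+(t-1)\lambda}$. The window $J$ of this phase satisfies

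$$\sum_{r\in J}\frac1r\le\lambda+O(1/\alpha_t),\qquad\sum_{r\in J}\frac1{r^2}=O(1/\alpha_t).$$

Separate tuples with distinct entries from those with a repeated entry. The nondecreasing $\ell$-tuples in $J$ then have total weight at most

$$\frac{(\lambda+O(1/\alpha_t))^\ell}{\ell!}+O(1/\alpha_t)=1+O(1/\alpha_t).$$

Since $\sum_t1/\alpha_t=O(1)$, any run of complete phases has total weight $O(1)$. Any part of one such phase also has weight $O(1)$.

Call a sequence *regular* if every entry lies in its window. Only regular sequences have children. For any $u$ and any $n\le\ell T$, the regular extensions of $u$ of length $n$ have total weight $O(1)$ relative to $u$. This is because their new entries consist of complete phases and at most two partial phases.

The children of a regular sequence of length $n$ have last entries between $\min J_n$ and $\max J_{n+1}$, with lower limit $2$ when $n=0$. The reciprocals of these entries sum to $O(1)$ for $n<\ell T$, and to $O(\sqrt T)$ for $n=\ell T$ and $n=\ell T+1$.

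Thus each length up to $\ell T$ contributes $O(1)$ to $M(u)$. The last two lengths contribute $O(\sqrt T)$ and $O(T)$. We conclude that $M(u)=O(T)=O(\sqrt{\ln N})$ for every $u$. Proposition 2 now gives both sensitivity bounds, which at most double for feed-forward modules. ∎

## D. Proofs of the Trade-offs

### D.1. Proof of Theorem 4

Theorem 3 gives the upper bound for every $c>\sqrt{2/e}$, since $O_c(\sqrt{\ln N})\le H_{N+1}-1$ for large $N$.

For $c<\sqrt{2/e}$, apply Theorem 2 with $w=\lfloor\exp(c\sqrt{\ln N})\rfloor$, $n=N$ and $g=1/(N+1)$. This gives

$$\Big(1-\frac{ec^2}2\Big)\ln N-C\le c\sqrt{\ln N}\,\ln(2+2S).$$

Hence $S\ge\exp(\Omega_c(\sqrt{\ln N}))$, which exceeds every fixed power of $\ln N$. ∎

To obtain the whole gradient profile, compose closed networks with $1,2,4,\dots$ layers and trim the last. Use Theorem 3 for the large components and Catformers for the boundedly many small ones. A layer with $2^k\le j<2^{k+1}$ then has $p_j\ge2^{-k}\ge1/j$. The memory bound is unchanged, and

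$$S=\sum_{0\le k\le\log_2N}O_c(\sqrt{k+1})=O_c\big((\ln N)^{3/2}\big).$$

This proves the remark after Theorem 4.

### D.2. Proof of Theorem 5

**Lower bounds.** Theorem 1 gives

$$1+2S\ge N^{1-\gamma\theta}\prod_{k=2}^w(1-k^{-\theta}).$$

For (a), take $\theta=1/\ln N$. Each of the $w-1$ factors is $\Omega(1/\ln N)$.

For (b), fix $\theta$ with $\max(0,1-1/A)<\theta<1$. The logarithm of the product has magnitude $O_\theta(w^{1-\theta})=o(\ln N)$. Also $S\ge p_N\ge1/w$, so $1+2S\le3wS$. Thus $S\ge N^{1-\gamma\theta-o(1)}$. Now let $\theta$ decrease to its lower limit.

**Upper bounds.** The plain network handles $w=1$ in (a) and $A\le1$ in (b). Otherwise put $L=\lfloor\gamma\ln N/\ln w\rfloor$. Every sequence with at most $L$ entries, all at most $w$, has product at most $N^\gamma$.

For (a), let $\mathcal T$ contain all such sequences. Then

$$|\mathcal T|=\binom{L+w-1}{w-1}=\Theta\big((\ln N)^{w-1}\big),\qquad
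M(\varnothing)\le\prod_{k=2}^w\frac1{1-1/k}=w.$$

For (b), put $a=\lfloor w/2\rfloor$. Let $\mathcal T$ contain the sequences of length at most $L$ with entries in $\{a+1,\dots,w\}$, together with the one-term sequences $(2),\dots,(a)$. This family is admissible, and

$$|\mathcal T|\ge\frac{(w-a)^L}{L!}\ge\Big(\frac w{2L}\Big)^L=N^{\eta+o(1)},\qquad
M(\varnothing)\le\ln w+\frac wa=O(\ln\ln N).$$

In both cases, (10) gives the result. ∎

### D.3. Proof of Proposition 3

We have $p_N=1/|B_N|$ and $|B_N|\le2|B_{N-1}|$, so $p_N|B_{N-1}|\ge\frac12$. Balance then forces $p_j\ge1/(2\Lambda w)$ for every $j$, which proves the lower bound.

Now keep the latest $w$ blocks. Represent the output by $p_{N+1}=1$, and set $p_i=0$ for $i>N+1$. For $l\in B_j$,

$$q^j(l)=\sum_{i=j+1}^{l+w}\frac{p_i}{\min(i,w)},\qquad p_j=q^j(j).$$

First suppose $w-1\le j\le N$. If $j>N-w$, then $p_j=(1+1/w)^{N-j}/w$. Otherwise, $p_j$ is the average of the next $w$ values. By backward induction, $1/w\le p_j\le e/w$.

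Now suppose $j<w-1$. The masses $q^j(l)$ are nondecreasing in $l$ and sum to one, so $q^j(0)\le1/(j+1)\le p_j$. Moreover,

$$p_j-q^j(0)=\frac1w\sum_{i=w+1}^{j+w}p_i\le\frac{1+e}w.$$

In both cases, $1/|B_j|\le p_j\le5/|B_j|$. Hence $p_j|B_{j-1}|\in[\frac12,5]$, and summing over $j$ gives $S\le5(\ln w+N/w)$. ∎
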